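# Neural Networks with Few Analog Gates

Claude

*Autonomous unpublished manuscript*

We determine, up to a constant factor, the largest VC dimension of a network with $w$ weights in which $\ell\ge1$ gates are linear, or piecewise polynomial, and all others are threshold gates. It is $w^{3/2}\ell^{1/2}$. One linear gate therefore raises the VC dimension of threshold nets from $w\log w$ to $w^{3/2}$, while quadratic VC dimension requires linearly many. A more general formula also accounts for equality gates and for fixed or shared weights. These results settle two questions left open by Koiran and Sontag.

## 1. INTRODUCTION

In the PAC model, the number of examples needed to train a classifier reliably is essentially proportional to the VC dimension of the class from which it is drawn [5]. For feedforward nets with $w$ weights, two very different values of this dimension are known. If all gates are threshold gates, the maximum is $\Theta(w\log w)$ [4, 6, 11]. If linear gates are allowed as well, it is $\Theta(w^2)$. Here the upper bound is due to Goldberg and Jerrum [7], and the lower bound to Koiran and Sontag [9], who derived from it the quadratic lower bound for sigmoidal nets. The extra capacity comes from gates that transmit real numbers instead of bits. Our purpose is to find out how much capacity a given number of such gates provides.

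Two questions on this matter were left open in [9]. The first (Section 2.1 there) is whether a constant number of linear gates suffices for quadratic VC dimension. The second concerns activations that are affine outside a finite set, for which the classification in Theorem 8 of that paper leaves a gap between $w\log w$ and $w^2$.

Later work gave the upper bounds $O(wL\log w)$ for piecewise linear nets of depth $L$ and $O(wU)$ for piecewise polynomial nets with $U$ gates; see [1], which builds on [2]. In terms of $w$, these give nothing better than $O(w^2)$ even when only one gate is linear. The closest work is that of Kong, Chen, Langer, and Schmidt-Hieber [10], on rectangular layered nets with $k$ threshold gates and $1\le s\le k$ linear gates in each of $L$ layers. They find VC dimension $\max\{Lk^2,L^2ks\}$, up to logarithmic factors.

We allow arbitrary architectures and lose no logarithmic factor. With $\ell\ge1$ analog gates, the largest VC dimension is
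$$\Theta\big(w^{3/2}\ell^{1/2}\big).$$
More generally, suppose that there are $p$ programmable parameters and that at most $t$ gates fail to be affine outside a finite set. Then the largest VC dimension is
$$\Theta\big(p\log w+p\min\{t,\sqrt{w\ell}\,\}\big).\tag{1}$$
So the answer to the first question is negative, and the answer to the second is $\Theta(w\log w)$. We also determine the dependence on depth when the number of analog gates is bounded. For $5\le L\le w^{1/2-\varepsilon}$, threshold nets with a *single* linear gate reach VC dimension $\Theta(wL\log w)$, the same order as nets made entirely of ReLU gates.

The lower bounds come from rebalancing the two bit-extraction schemes of [9], combined with the extraction of several bits per layer from [1]. The main contribution is the upper bound, which has two steps. We first show that it is enough to count the behaviors of the net on $p$ inputs. This adapts to branching computations an argument that goes back to Warren [14] and is used for smooth nets in [8]. On so few inputs we can afford to forget how the analog values were computed and to treat each as a new free variable. What remains is a digital net, in which gates of small fan-in can make few different comparisons and gates of large fan-in are rare.

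Apart from one result in Section 5, the upper bounds concern piecewise polynomial gates. We do not narrow the gap between $\Omega(w^2)$ and $O(w^4)$ [8] for nets made entirely of standard sigmoids.

### Terminology and Conventions

An *architecture* is a finite directed acyclic graph. Its sources are the input nodes, its other nodes are *gates*, and one gate is the output. A gate $g$ has one weight for each incoming edge and one bias. These define an affine combination $I_g$ of the values of its predecessors, called the *net input*, and the value of $g$ is $\sigma_g(I_g)$. The total number of weights, biases included, is $w$. The *depth* of a gate is the largest number of gates on a path ending at it, and the depth of the architecture is the largest depth of a gate.

Each weight is either a fixed real number or a coordinate of the *parameter vector* $\theta\in\mathbb R^p$, where $1\le p\le w$. A coordinate used more than once is *shared*. In an ordinary architecture $p=w$ and nothing is fixed or shared. Our upper bounds allow sharing, and our constructions avoid it until Section 6. Releasing a fixed weight cannot decrease the VC dimension, so the case $p=w$ of our results describes ordinary architectures.

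The *linear* gate is $\mathrm{Id}(z)=z$. The *threshold* gate $H$ and the *equality* gate $E$ are the indicator functions of $[0,\infty)$ and $\{0\}$. We fix a finite set $\mathcal G\supseteq\{\mathrm{Id},H,E\}$ of piecewise polynomial functions. Thus there are breakpoints $a_1<\dots<a_q$, dividing $\mathbb R$ into $Q=2q+1$ *pieces* (points and open intervals), and a number $d\ge1$ such that every member of $\mathcal G$ is a polynomial of degree at most $d$ on each piece. On a one-point piece we take this polynomial to be constant.

A function is *digital* if it is constant on each piece, and *analog* otherwise. It is *flat* if it agrees with a single affine function off the breakpoints, and *bent* otherwise. All four combinations occur:

| | flat | bent |
|---|---|---|
| digital | $E$ | $H$ |
| analog | $\mathrm{Id}$ | ReLU, $z^2$ |

The output gate is $H$ or $E$; a real output can be thresholded at the cost of one more gate. A set of inputs is *shattered* if every Boolean function on it is computed for some $\theta$. The *VC dimension* is the largest size of a shattered set.

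We write $[n]=\{1,\dots,n\}$ and take logarithms in base 2. Implied constants depend only on $\mathcal G$ unless otherwise stated, and $w$ is assumed to exceed a suitable constant.

## 2. NETWORKS WITH FEW LINEAR GATES

Reading $n$ digits of a real number with threshold gates alone takes about $n^2$ weights in the scheme below, because each gate subtracts all the digits found before it. A linear gate can store the remainder and let this count start again.

**PROPOSITION 1.** *Let $p,\ell,n,r\ge1$ be integers, and put $K=2^r$ and $B=\ell nr$. There is an architecture with inputs in $\mathbb R^2$, made of $\ell$ linear gates and of threshold gates, that shatters $[p]\times[B]$. It has $p$ parameters, depth $\ell(n+1)+3$, and at most $C(p+\ell n^2K^2)$ weights, where $C$ is an absolute constant.*

*Proof.* Let $(u,v)$ be the input. The first linear gate is a table:
$$y_1=\sum_{i=1}^p\theta_i\,H(u-i+\tfrac12).$$
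Given $f:[p]\times[B]\to\{0,1\}$, choose $\theta$ so that for each $u\in[p]$ the sum $\theta_1+\dots+\theta_u$ has binary expansion $0.b_1\dots b_B1$, where $b_i=f(u,i)$.

The bits are read in $\ell$ stages. Stage $s$ starts from a linear gate with value $y_s=0.b_{(s-1)nr+1}\dots b_B1$. Let $\delta_1,\dots,\delta_n$ be the first $n$ digits of $y_s$ in base $K$. For $j\in[n]$ and $c\in[K-1]$, the stage contains the gate
$$h_{j,c}=H\Big(K^jy_s-\sum_{i<j}K^{j-i}\sum_{c'=1}^{K-1}h_{i,c'}-c\Big).$$
Suppose that $\sum_{c'}h_{i,c'}=\delta_i$ for all $i<j$. Then the net input of $h_{j,c}$ is $\delta_j-c+\rho$, where $0<\rho<1$ because of the trailing 1. Hence $h_{j,c}=1$ exactly when $\delta_j\ge c$, and so $\sum_ch_{j,c}=\delta_j$. By induction this holds for all $j$. If $s<\ell$, the next stage starts from the linear gate
$$y_{s+1}=K^ny_s-\sum_{i=1}^nK^{n-i}\sum_{c=1}^{K-1}h_{i,c}.$$
Each stage uses $O(n^2K^2)$ weights.

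Every bit $b_i$ is a function $\beta(\delta_j)$ of one digit of one stage, with $\beta(0)=0$. It therefore equals the linear form $\sum_c(\beta(c)-\beta(c-1))h_{j,c}$. Substituting this form for $b_i$, define the gates
$$z_i=H(v-i+\tfrac12)\quad(i\in[B+1]),\qquad e_i=H(b_i+z_i-z_{i+1}-\tfrac32)\quad(i\in[B]).$$
The output $H(\sum_ie_i-\frac12)$ equals $b_v=f(u,v)$. This last part uses $O(BK)=O(\ell n^2K^2)$ weights. The gate $y_s$ has depth $2+(s-1)(n+1)$, which gives the stated total depth. ■

Note for later use that no threshold gate receives net input zero in these computations.

**THEOREM 1.** *For $1\le\ell,p\le w$, there is an architecture with at most $w$ weights and $p$ parameters, made of at most $\ell$ linear gates and of threshold gates, whose VC dimension is $\Omega(p\sqrt{w\ell})$.*

*Proof.* Put $w'=\lfloor w/(5C)\rfloor$, $p'=\min\{p,w'\}$, and $\ell'=\min\{\ell,w'\}$. Apply Proposition 1 to $p'$ and $\ell'$, with $r=1$ and $n=\lfloor\sqrt{w'/\ell'}\rfloor$. There are at most $5Cw'\le w$ weights, and the shattered set has at least $p'\sqrt{w'\ell'}/2$ points. ■

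## 3. THE MATCHING UPPER BOUND

The main result of this section shows that no architecture does better, even with nonlinear analog gates and shared weights.

**THEOREM 2.** *An architecture with gates in $\mathcal G$, $w$ weights, $p$ parameters, and $\ell\ge0$ analog gates has VC dimension $O\big(p\sqrt{w(\ell+1)}\big)$.*

We use two published facts about real polynomials of degree at most $D\ge1$ in $n$ variables.

(A) The common zero set of finitely many of them has at most $(2D)^n$ connected components [12].

(B) A list of $M$ of them realizes at most $(8eD(1+M/n))^n$ sign vectors in $\{-,0,+\}^M$. This follows by padding the list from the bound $(8eDM/n)^n$ for $M\ge n$, which is derived in [7] from [14].

We also use the following consequence of $\log z\le z$, applied to $z=m/(2R)$:
$$m\le A+R\log m\quad\Longrightarrow\quad m\le2A+2R\log(2R).\tag{2}$$

Order the gates so that each comes after its predecessors. The *trace* of an input $x$ under $\theta$ is the sequence of signs of the numbers $I_g-a_j$, listed gate by gate. It has length $k\le qw$, and it says which piece contains each net input. Let $\Pi(m)$ be the maximum, over inputs $x_1,\dots,x_m$, of the number of $m$-tuples of traces obtained as $\theta$ varies. We call these tuples *joint traces*. The function $\Pi$ is nondecreasing. Since a trace determines the output, a shattered set of size $m$ gives $2^m\le\Pi(m)$.

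Traces have the following property.

(P) *Given an input and the first $j-1$ signs of its trace, there is a polynomial in $\theta$ of degree at most $D$ whose sign is the $j$th sign, for every $\theta$ that produces those first $j-1$ signs.*

Indeed, once the pieces of the earlier gates are known, their values are polynomials in $\theta$. Input nodes and digital gates have degree zero. If the largest degree so far is $\Delta$, then the next net input has degree at most $\Delta+1$. A flat analog gate raises $\Delta$ to at most $\Delta+1$, and a bent analog gate to at most $d(\Delta+1)$. So if there are $t$ bent gates, we may take
$$D=(\ell+1)\,d^{\min\{\ell,t\}}.\tag{3}$$

The first lemma reduces the count to $p$ inputs. Its point is that the factor depending on $m$ and $D$ is paid only once, whatever the depth.

**LEMMA 1.** *Property* (P) *implies $\Pi(m)\le(10mkD)^p\,\Pi(p)$.*

*Proof.* Fix $x_1,\dots,x_m$. A *test* is a triple $\kappa=(i,j,\pi)$, where $i\in[m]$, $j\in[k]$, and $\pi$ is a possible sequence of first $j-1$ signs for $x_i$. Let $P_\kappa$ be the polynomial given by (P). There are finitely many tests. Each joint trace $\tau$ uses $mk$ of them and assigns a sign to each.

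For each $\tau$, choose a parameter vector $\theta_\tau$ that produces it. Take $\eta>0$ such that $2\eta$ is smaller than every nonzero number $|P_\kappa(\theta_\tau)|$. Choose numbers $\varepsilon_\kappa\in(0,\eta)$ so that no $\theta$ satisfies
$$P_\kappa(\theta)\in\{\pm\varepsilon_\kappa,\pm2\varepsilon_\kappa\}$$
for $p+1$ different tests. Almost every choice works: for any $p+1$ tests and any $c_\kappa\in\{\pm1,\pm2\}$, the image of the polynomial map $\theta\mapsto(P_\kappa(\theta)/c_\kappa)_\kappa$ has measure zero in $\mathbb R^{p+1}$.

Let $C_\tau\subseteq\mathbb R^p$ be defined by one condition for each test $\kappa$ used by $\tau$, namely
$$P_\kappa\le-2\varepsilon_\kappa,\qquad|P_\kappa|\le\varepsilon_\kappa,\qquad\text{or}\qquad P_\kappa\ge2\varepsilon_\kappa,$$
according as $\tau$ assigns the sign $-$, $0$, or $+$. This set is closed and contains $\theta_\tau$. The sets $C_\tau$ are also pairwise disjoint. Two different joint traces differ on some input, and at the first position where they differ there, they impose incompatible conditions on the same test.

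Choose a point of $C_\tau$ at which the largest possible number of its conditions hold with equality. These equalities form a system of at most $p$ equations $P_\kappa=c_\kappa\varepsilon_\kappa$. Let $\Gamma$ be the connected component of their solution set that contains the chosen point. (If there are no equations, $\Gamma=\mathbb R^p$.) By maximality, all the other conditions are strict at every point of $\Gamma\cap C_\tau$. Hence $\Gamma\cap C_\tau$ is open in $\Gamma$. It is also closed and nonempty, so $\Gamma\subseteq C_\tau$. By disjointness, $\Gamma$ determines $\tau$.

To specify $\Gamma$, first list the triples $(i,j,c_\kappa)$ of its equations. There are at most $(4mk+1)^p\le(5mk)^p$ such lists. Next give the restriction of $\tau$ to the at most $p$ inputs named in the list. There are at most $\Pi(p)$ choices, and this determines the sequences $\pi$, hence the equations. Finally, by (A), there are at most $(2D)^p$ choices for the component. ■

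For the second lemma, put $\lambda=\ell+1$. Every gate has at least two weights, so $\lambda\le w$.

**LEMMA 2.** $\log\Pi(p)=O(p\sqrt{w\lambda})$.

*Proof.* Fix inputs $x_1,\dots,x_p$ and a real number $b\ge1$. Call a digital gate *narrow* if its fan-in is at most $b$, and *wide* otherwise. There are at most $w/b$ wide gates.

For each $i\in[p]$ and each analog gate $h$, introduce a variable $y_{i,h}$, standing for the value of $h$ on $x_i$. Together with $\theta$ this makes $p\lambda$ variables, among which we impose no relation. Once $i$ and the pieces of the digital predecessors of a gate $g$ are given, $I_g$ is a polynomial of degree at most 2 in $(\theta,y)$.

List the polynomials $I_g-a_j$ for every $i\in[p]$, every narrow gate $g$, every $j\in[q]$, and *every* assignment of pieces to the digital predecessors of $g$. The list has at most $pwqQ^b$ members. Let $S(\theta)$ be its sign vector when each $y_{i,h}$ is given its true value under $\theta$. By (B), the number of possible vectors $S(\theta)$ is at most
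$$\big(16e(1+qQ^bw/\lambda)\big)^{p\lambda}.\tag{4}$$

The joint trace is determined by $S(\theta)$ together with the pieces of all analog and wide gates on the $p$ inputs. To recover it, go through the gates in order. On reaching a narrow gate we know the pieces of its predecessors, and these tell us which entries of $S(\theta)$ to read. Therefore
$$\log\Pi(p)=O\Big(p\lambda\Big(b+\log\frac w\lambda\Big)+p\Big(\ell+\frac wb\Big)\Big).$$
Take $b=\sqrt{w/\lambda}$, so that $\log(w/\lambda)=2\log b\le2b$. ■

*Proof of Theorem 2.* By (3), $\log(kD)=O(\log w+\lambda)=O(\sqrt{w\lambda})$. The two lemmas give
$$\log\Pi(m)=O\big(p\log m+p\sqrt{w\lambda}\big).\tag{5}$$
If $m$ points are shattered, then $m\le\log\Pi(m)$. By (2), $m=O(p\sqrt{w\lambda}+p\log(2p))$, and the second term is absorbed because $p\le w$. ■

**COROLLARY 1.** *For $1\le\ell\le w$, the largest VC dimension of a net with at most $w$ weights, made of at most $\ell$ linear gates and of threshold gates, is $\Theta(w^{3/2}\ell^{1/2})$. In particular, VC dimension $\Omega(w^2)$ requires $\Omega(w)$ linear gates.*

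### 3.1. Boolean Inputs

The same trade-off governs the cost of the hardest Boolean function, even when the architecture may depend on the function.

**THEOREM 3.** *Let $N=2^\nu$ and $1\le\ell\le\sqrt N$. There is one architecture with $O(N^{2/3}\ell^{-1/3})$ weights, made of at most $\ell$ linear gates and of threshold gates, that computes all Boolean functions of $\nu$ variables. Conversely, some such function requires $\Omega(N^{2/3}\ell^{-1/3})$ weights in every net with gates in $\mathcal G$ and at most $\ell$ analog gates.*

*Proof.* We may assume that $\nu$ is large. Let $B$ be the largest power of two not exceeding $(N\ell)^{1/3}$, and put $p=N/B$ and $n=\lceil B/\ell\rceil$. Since $\ell\le(N\ell)^{1/3}$, both $p$ and $\ell n^2$ are $O(N^{2/3}\ell^{-1/3})$.

The indicators of all $2^a$ assignments to $a$ variables can be computed with $O(2^a)$ weights, since each is obtained from an indicator on $a-1$ variables by a threshold gate of fan-in two. Split the variables into two groups encoding $u\in[p]$ and $v\in[B]$, and compute the indicators for both. Now use Proposition 1 with $r=1$, reading only the first $B$ bits. The indicators of $u$ feed the table directly, and those of $v$ replace the differences $z_i-z_{i+1}$.

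For the converse, there are $(w+\nu)^{O(w)}$ ordinary architectures with $\nu$ inputs and at most $w$ weights. Each computes at most $\Pi(N)$ Boolean functions. If together they compute all $2^N$ functions, then (5) gives $N=O(w\nu+w\sqrt{w\ell})$. Thus $w=\Omega(N^{2/3}\ell^{-1/3})$ or $w=\Omega(N/\nu)$, and the latter bound implies the former. ■

### 3.2. Bounded Depth

**THEOREM 4.** *Fix $\ell\ge1$, and let $5\le L\le\sqrt w$. The largest VC dimension of a net with gates in $\mathcal G$, at most $w$ weights, depth at most $L$, and at most $\ell$ analog gates is*
$$\Theta\big(wL\log(2w/L^2)\big),$$
*where the constant in the upper bound may depend on $\ell$. The lower bound is attained by threshold gates and a single linear gate.*

*Proof.* Let $w'$ be as in Theorem 1, and put $n=\min\{L-4,\lfloor\sqrt{w'}\rfloor\}$. Let $K$ be the largest power of two with $nK\le2\sqrt{w'}$. Then $n=\Omega(L)$ and $K\ge\max\{2,\sqrt{w'}/L\}$, so $\log K=\Omega(\log(2w/L^2))$. With $p=w'$ and one linear gate, Proposition 1 shatters $w'n\log K$ points, using depth $n+4\le L$ and at most $w$ weights.

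For the upper bound, follow the proof of Lemma 2 with $b=L$. Specify $S(\theta)$ and the pieces of the analog gates as before. By (4), this takes $O(p(L+\log w))$ bits.

The wide gates are now treated by depth. Let $k_j$ be the number of wide gates of depth $j$, so that $\sum_jk_j\le w/L$. Once the pieces of the wide gates of depth less than $j$ are specified, the pieces of all gates of depth less than $j$ are known. On the $p$ inputs, the net inputs of the wide gates of depth $j$ are then $pk_j$ known polynomials of degree at most 2 in $(\theta,y)$. By (B), there are at most $(16e(1+qk_j))^{p\lambda}$ possibilities for their pieces. By concavity,
$$\sum_{j=1}^L\log(1+qk_j)\le L\log(1+qw/L^2).$$
Also $\log w=\log(w/L^2)+2\log L=O(L\log(2w/L^2))$. Hence $\log\Pi(p)=O(pL\log(2w/L^2))$, and Lemma 1 and (2) finish the proof. ■

## 4. ARBITRARY PIECEWISE POLYNOMIAL GATES

Quadratic VC dimension needs many bent gates as well as many analog ones. The next theorem accounts for both resources.

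**THEOREM 5.** *Let $1\le\ell,p\le w$ and $t\ge0$. Among architectures with gates in $\mathcal G$ and at most $w$ weights, $p$ parameters, $\ell$ analog gates, and $t$ bent gates, the largest VC dimension is*
$$\Theta\big(p\log w+p\min\{t,\sqrt{w\ell}\,\}\big).$$
*The lower bound is attained with linear, threshold, and equality gates.*

Flat gates are handled by the linear-algebra argument of Rónyai, Babai, and Ganapathy [13]. We need it for tests that are chosen adaptively.

**LEMMA 3.** *Consider a binary tree of depth at most $T$ whose internal nodes are labeled by polynomials of degree at most $D$ in $\theta\in\mathbb R^p$. A point goes left at a node if the label vanishes there, and right otherwise. Then at most $(TD+1)^p$ leaves are reached.*

*Proof.* Number the reached leaves from left to right, and let $\theta^{(i)}$ reach leaf $i$. Let $R_i$ be the product of the labels at which the path to leaf $i$ goes right. Then $R_i(\theta^{(i)})\ne0$. If $j<i$, the label of the node where the two paths separate is a factor of $R_i$ and vanishes at $\theta^{(j)}$. So the matrix $(R_i(\theta^{(j)}))$ is triangular and nonsingular. The $R_i$ are therefore linearly independent polynomials of degree at most $TD$. ■

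*Proof of Theorem 5.* In view of Theorem 2, the upper bound follows once we show that the VC dimension is $O(p(t+\log w))$.

Fix $m$ inputs to an architecture $\mathcal A$. For each of the at most $Q^t$ assignments $\gamma$ of pieces to the bent gates, form a net $\mathcal A_\gamma$ by replacing the function of each bent gate with its polynomial on the assigned piece. Evaluate all the nets $\mathcal A_\gamma$ on all the inputs, gate by gate. To express every net input as a polynomial in $\theta$, we only need to ask whether net inputs of flat gates are equal to breakpoints. These questions form a tree as in Lemma 3, with $T=mqwQ^t$ and with $D$ given by (3).

At each leaf, the differences $I_g-a_j$ in all these evaluations are at most $T$ known polynomials. By (B), they have at most $(8eD(1+T))^p$ sign vectors. Such a sign vector determines the joint trace of $\mathcal A$. Indeed, suppose that on some input we know the pieces of the gates before $g$. For any $\gamma$ consistent with them, $g$ has the same net input in $\mathcal A_\gamma$ as in $\mathcal A$, so we can read off its piece. Hence
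$$\Pi(m)\le(TD+1)^p\,(8eD(1+T))^p.$$
It follows that $\log\Pi(m)=O(p(\log m+t+\log w))$, and (2) gives the claim.

For the lower bound it suffices to attain each of the two terms separately. In the net of Theorem 1, replace the table by $\sum_i\theta_iE(u-i)$ and keep only the gates needed for the first $B'\le B$ bits. This net shatters $[p']\times[B']$ and has $3B'+2$ bent gates. For $t\ge5$, the choice $B'=\min\{B,\lfloor(t-2)/3\rfloor\}$ attains the second term. For $t<5$, the second term is dominated by the first.

For the first term we use a variant of [9, Lemma 6] with one linear gate and no bent gate. Put $B=\lfloor\frac12\log w\rfloor$ and $p'=\min\{p,\lfloor w/10\rfloor\}$. Given $f:[p']\times[B]\to\{0,1\}$, let
$$y=\sum_{i=1}^{p'}\theta_iE(u-i),\qquad\theta_i=\sum_{j=1}^Bf(i,j)2^{j-1}.$$
For every integer $0\le c<2^B$ and every $j\in[B]$ such that $2^{j-1}$ occurs in the binary expansion of $c$, include the gate $E(y+2^Bv-c-2^Bj)$. On $[p']\times[B]$ it fires exactly when $y=c$ and $v=j$. The sum $\Sigma$ of these gates is therefore $f(u,v)$, and the output gate is $E(\Sigma-1)$. The number of weights is $3p'+O(B2^B)\le w$. ■

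**COROLLARY 2.** *Suppose that $\sigma(z)=az+b$, with $a\ne0$, except at a nonempty finite set of points. Then the largest VC dimension of a $\sigma$-net with $w$ weights is $\Theta(w\log w)$.*

*Proof.* The function $\sigma$ is flat, so only the final threshold is bent. Theorem 5 gives the upper bound, and the lower bound is in [9, Theorem 8]. ■

That theorem of [9] also shows that a piecewise $C^2$ activation gives VC dimension $\Omega(w^2)$ unless it is piecewise constant or affine outside a finite set. We now know that all of these exceptions have VC dimension $O(w\log w)$. Thus no piecewise $C^2$ activation has a growth rate strictly between $w\log w$ and $w^2$.

## 5. SIGMOIDAL GATES

The constructions do not depend on the analog gates being exactly linear.

**PROPOSITION 2.** *Suppose that $\sigma$ has a nonzero derivative at some point $z_0$. Then the linear gates in the constructions of Theorems 1, 3, and 4 can be replaced by $\sigma$-gates without changing the graph.*

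*Proof.* We use the small-weight simulation of [9, Theorem 5]. As $\varepsilon\to0$, the function
$$z\mapsto\frac{\sigma(z_0+\varepsilon z)-\sigma(z_0)}{\varepsilon\sigma'(z_0)}$$
tends to the identity uniformly on bounded sets. Substitute it for each linear gate. Only finitely many inputs and parameter vectors are involved, and on these no threshold gate that depends on a linear gate has net input zero. By induction along the order of the gates, all net inputs converge to their old values, and all threshold gates keep their old values for small $\varepsilon$. The affine maps inside and outside $\sigma$ are absorbed into the adjacent weights and biases. ■

In particular, Corollary 1 holds with ReLU, or any other analog member of $\mathcal G$, in place of the linear gate. The upper bound also extends to one transcendental case.

**THEOREM 6.** *On Boolean inputs, the largest VC dimension of an ordinary architecture with $w$ weights, made of threshold gates and one standard sigmoid $1/(1+e^{-z})$, is $\Theta(w^{3/2})$.*

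*Proof.* The lower bound follows from Theorem 3 with $\ell=1$ and Proposition 2.

For the upper bound we exponentiate the weights, as in [3]. Write the bias and the weights of the sigmoid as $-\ln\xi_0^2,-\ln\xi_1^2,\dots$. All its predecessors take values in $\{0,1\}$, so its value is $1/R$, where
$$R=1+\xi_0^2\prod_{j\in J}\xi_j^2$$
and $J$ indexes the predecessors with value 1. Take the $\xi_j$ as parameters ranging over all of $\mathbb R$, which only enlarges the family. Let traces record the signs at the threshold gates only.

Since $R>0$, multiplying a net input by $R$ does not change its sign, and so (P) holds with $D=2w+1$. Lemma 1 uses nothing but (P). The proof of Lemma 2 never uses what the analog gates compute. Hence (5) holds with $\lambda=2$ and $p=w$, and (2) gives the bound $O(w^{3/2})$. ■

## 6. SOME REMARKS ON FIXED AND SHARED WEIGHTS

Koiran and Sontag describe two ways of shattering $n^2$ points with $O(n)$ parameters and almost no analog gates. One uses a constant number of linear gates together with fixed weights [9, Theorem 3]. The other uses only threshold gates, with shared weights [9, Section 5]. Both have on the order of $n^2$ weights in all. Theorem 2 shows that both are optimal, since $n^2=O(n\sqrt w)$ forces $w=\Omega(n^2)$.

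More generally, for $p\le\sqrt w$ the largest VC dimension of a threshold net with $w$ weights and $p$ shared parameters is $\Theta(p\sqrt w)$. The upper bound is the case $\ell=0$ of Theorem 2. For the lower bound, take Proposition 1 with $\ell=r=1$. Divide the net input of $h_{j,1}$ by $2^j$, and feed it the $p$ predecessors of $y_1$ directly, with weights $\theta_1,\dots,\theta_p$. This removes the linear gate and shatters $pn$ points with $O(pn+n^2)$ weights. It remains to take $n$ to be a small constant multiple of $\sqrt w$.

In this range, weight sharing and a single linear gate are equally powerful. For larger $p$ they separate. Sharing never takes a threshold net beyond $O(w\log w)$, because every copy of a parameter occupies a weight. A linear gate makes all $p$ parameters available to any later gate through one edge, and each parameter keeps its capacity of order $\sqrt w$ bits up to $p=w$.
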